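# The Cost of Translating Expertise into Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singleton's logic of expertise translates into S5 epistemic logic with the universal modality. The translation copies the argument of each expertise operator, so it multiplies the number of variable occurrences by up to $2^d$ when these operators are nested to depth $d$. We show that for every fixed $d$ this factor is optimal among equivalence-preserving translations. It remains optimal if the target language is enriched with finitely many Boolean connectives, such as $\leftrightarrow$, and with monotone, automorphism-invariant unary modalities. At unbounded depth the translation can be improved: every formula of size $n$ has a translation of size $O(n^{2.27})$. However, in the unenriched target language some formulas require size $\Omega(n^{9/7})$. Both lower bounds hold on a single frame with two states.

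## 1 Introduction

A modality that is definable from others may still allow much shorter formulas. Singleton [13] introduced a modality $\mathsf E$ for the *expertise* of an information source, and showed that it is definable from S5 knowledge $\mathsf K$ and the universal modality $\mathsf A$:
$$\mathsf E\varphi\equiv\mathsf A(\varphi\to\mathsf K\varphi).$$
This reduction underlies his completeness proof, and the connection with epistemic logic was developed further by Singleton and Booth [14]. Since the right-hand side mentions $\varphi$ twice, each level of nesting can double the size of a formula.

In this paper we ask how much of this doubling is necessary. Expertise is *global*, in that $\mathsf E\varphi$ has the same truth value at all states, and this allows deeply nested formulas to be rebalanced at polynomial cost. One might therefore expect that a few levels of nesting can be handled together for less than a factor of two each. Our main result is that they cannot: at every fixed depth, there are sufficiently wide formulas for which every doubling is needed.

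The *succinctness* of modal languages has mostly been studied up to polynomials. Van Ditmarsch et al. [5] proved an exponential gap for the contingency operator over general Kripke models. Berkholz, Kuske and Schwarz [2] showed that eliminating $\leftrightarrow$ has exponential cost over reflexive models but polynomial cost over S5, and Pfau [10] extended both findings to further classes. These results do not give a lower bound in our setting, where the cost is polynomial and $\leftrightarrow$ may be available for free.

Our methods are closer to Boolean formula complexity. The upper bound uses balancing [11,15], as does the S5 result of [2]. The polynomial lower bound uses Koutsoupias's spectral form [9] of Khrapchenko's method [8]. Superlinear bounds for parity are known over all finite bases of unate functions [4,16], but modalities do not reduce to such a basis, and Khrapchenko's quadratic bound actually fails here. The main proof borrows from Hodes and Specker [6] (see also [12]) the idea of finding long compositions of unary maps in a small formula. Its separation step is a tree analogue of an argument of Alon and Maass [1]. The closest result in spirit is Cherukhin's theorem [3] that one complete finite Boolean basis simulates another at linear cost only if it has read-once expressions for all of that basis's functions. To our knowledge, no superlinear lower bound was previously known for eliminating expertise, or for eliminating "knowing whether" over single-agent S5.

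**Contribution and paper outline.** Section 2 gives an example and sets up the languages. Section 3 shows that the optimal translation has polynomial but superlinear size, with exponent between $9/7$ and $\log_3 12$. Our main result, the optimality of the factor $2^d$, is proved in Section 4.

## 2 Expertise and Succinctness

We first illustrate how expertise can compare two truth values while mentioning each only once.

**Example 1.** An auditor cannot tell whether a firm is domestic ($q$). The firm owes tax if it is domestic and rule $\alpha$ is in force, or if it is foreign and rule $\beta$ is in force. Suppose the rules are the same in all states. Then the auditor can determine whether tax is owed exactly when both rules are in force or neither is. That is, $\mathsf E((q\wedge\alpha)\vee(\neg q\wedge\beta))$ has the truth value of $\alpha\leftrightarrow\beta$. This value is again the same in all states, so the construction can be iterated.

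### 2.1 Syntax

The language $\mathcal L$ of [13] is built from propositional variables using $\neg$, $\wedge$, $\mathsf E$, $\mathsf A$ and a *soundness* modality $\mathsf S$. The language $\mathcal L_{\mathsf{KA}}$ has $\mathsf K$ in place of $\mathsf E$ and $\mathsf S$. We allow $\top,\bot$ in both and treat $\vee,\to$ as abbreviations.

The *size* $|\varphi|$ is the number of occurrences of variables in $\varphi$, and its *depth* is the maximal nesting of $\mathsf E$. Singleton's translation $t:\mathcal L\to\mathcal L_{\mathsf{KA}}$ commutes with $\neg,\wedge,\mathsf A$ and sets
$$t(\mathsf S\varphi)=\neg\mathsf K\neg t(\varphi),\qquad t(\mathsf E\varphi)=\mathsf A(t(\varphi)\to\mathsf Kt(\varphi)).$$
Thus $|t(\varphi)|\le2^d|\varphi|$ when $\varphi$ has depth $d$. We write $[k]=\{1,\dots,k\}$.

### 2.2 Semantics

An *expertise frame* $(X,P)$ consists of a non-empty set $X$ and a family $P\subseteq2^X$ which contains $X$ and is closed under complements and arbitrary intersections. Given a valuation, let $\|\varphi\|$ be the truth set of $\varphi$. Then $\mathsf E\varphi$ holds iff $\|\varphi\|\in P$, and $\mathsf A\varphi$ holds iff $\|\varphi\|=X$. The set $\|\mathsf S\varphi\|$ is the least member of $P$ including $\|\varphi\|$.

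By [13, Lemma 1 and Theorem 1], $P$ consists of the unions of classes of a unique equivalence relation, and if $\mathsf K$ is interpreted by this relation then $\varphi\equiv t(\varphi)$. Here $\equiv$ means equality of truth sets in all models.

**Definition 1.** A *monotone modality* is a unary operator interpreted in each frame by a monotone map $2^X\to2^X$ which commutes with the automorphisms of the frame. An *enrichment* of $\mathcal L_{\mathsf{KA}}$ adds finitely many truth-functional connectives and any number of monotone modalities.

Examples of monotone modalities are $\mathsf S$, the graded modalities and the difference modality.

Our lower bounds use only the frame $F_2$ with $X=\{0,1\}$ and $P=\{\emptyset,X\}$. We write its truth sets as pairs $z=(z_0,z_1)\in B=\{0,1\}^2$, and identify the *bits* $0,1$ with $(0,0),(1,1)$. Let $\Diamond z$ and $\Box z$ be the bits $z_0\vee z_1$ and $z_0\wedge z_1$. On $F_2$ both $\mathsf K$ and $\mathsf A$ act as $\Box$, and $\mathsf Ez=1$ iff $z_0=z_1$.

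**Definition 2.** A *term* is a tree built from constants in $B$ and variables ranging over bits, using $\Diamond$ and truth-functional connectives, which act coordinatewise. A *context* is a term in which one leaf is a hole. Its *spine* consists of the proper ancestors of the hole.

Each assignment to the variables of a context determines a map $B\to B$. We count a node as lying *below* itself.

## 3 Connection with Boolean Formula Size

In this section we place the cost of translation between two polynomials. The upper bound exploits globality.

**Theorem 1.** *Let $\beta=\log_3 12<2.27$. Every $\varphi\in\mathcal L$ of size $n$ is equivalent to a formula of $\mathcal L_{\mathsf{KA}}$ of size at most $2n^\beta$.*

*Proof.* We use induction on $n$. Suppose $n\le2$. An occurrence of $\mathsf E$ separated from a lower one only by unary operators heads a subformula equivalent to $\top$. After replacing such subformulas and simplifying constants, the depth is at most $n$. So $t$ gives size at most $2^nn\le2n^\beta$.

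Now let $n\ge3$. For any occurrence of a subformula $\mathsf E\chi$, write $\varphi=C[\mathsf E\chi]$. Since $\mathsf E\chi$ holds everywhere or nowhere,
$$\varphi\equiv(\mathsf E\chi\wedge C[\top])\vee(\neg\mathsf E\chi\wedge C[\bot]).\tag{1}$$
If some $\mathsf E\chi$ has size $j\in[n/3,2n/3]$, translate the four parts of (1) inductively. By convexity and $2^\beta<5$, the total size is at most
$$4\bigl(j^\beta+(n-j)^\beta\bigr)\le4n^\beta(1+2^\beta)/12\le2n^\beta.$$

Otherwise, suppose some $\mathsf E\chi$ has size above $2n/3$, and take an innermost one. Then $C[\top]$, $C[\bot]$ and the maximal $\mathsf E$-subformulas of $\chi$ all have size below $n/3$. Translating them inductively multiplies their sizes by at most $2(n/3)^{\beta-1}$. The rest of $\chi$ is translated by $t$ without growth. Using (1) and $\mathsf E\chi\equiv\mathsf A(\chi\to\mathsf K\chi)$, each variable occurrence of $\varphi$ is charged at most four times. The total is at most $8n(n/3)^{\beta-1}=2n^\beta$.

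Finally, if all $\mathsf E$-subformulas have size below $n/3$, treat $\varphi$ as we treated $\chi$. ∎

For the lower bound we iterate Example 1. Put $\eta_0=p$ and
$$\eta_{d+1}=\mathsf E\bigl((q\wedge\eta_d)\vee(\neg q\wedge\eta_d')\bigr),$$
where $\eta'_d$ is a copy of $\eta_d$ in which all variables except $q$ are fresh. Then $|\eta_d|=3\cdot2^d-2$.

**Theorem 2.** *Every formula of $\mathcal L_{\mathsf{KA}}$ equivalent to $\eta_d$ on $F_2$ has size at least $2^{9d/7}\ge(|\eta_d|/3)^{9/7}$.*

For a Boolean function $g$, consider the $0/1$ matrix with rows $g^{-1}(1)$ and columns $g^{-1}(0)$ whose ones are the pairs at Hamming distance one. Let $\lambda(g)$ be its spectral norm, with $\lambda(g)=0$ for constant $g$.

When $q=(1,0)$ and the other variables are bits, $\eta_d$ computes the parity of $2^d$ bits or its negation, for which $\lambda=2^d$. Theorem 2 therefore follows from the next lemma.

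**Lemma 1.** *If $g$ is a coordinate of a term over $\neg,\wedge,\Diamond$ with $n$ variable occurrences, then $\lambda(g)\le n^{7/9}$.*

*Proof.* Push negations to the leaves, so that the inner nodes are $\wedge,\vee,\Diamond,\Box$. We use induction on $n$, and may assume that $n\ge2$ and $g$ is not constant.

Let $\theta$ be the smallest subterm containing all variable occurrences. Its root is $\wedge$ or $\vee$. Since $g$ is a monotone function of the coordinates $\theta_0,\theta_1$, it is one of them, their conjunction or their disjunction. Let $f_1,\dots,f_k$ be the maximal subterms of $\theta$ which are literals or begin with a modality, omitting those without variables. They take bit values, and their sizes satisfy $1\le n_i<n$ and $\sum_i n_i=n$. Each $\theta_c$ is a formula over $\wedge,\vee$ and constants in which each $f_i$ appears once.

Let $R=g^{-1}(1)\times g^{-1}(0)$, and take non-negative unit vectors $u,v$ attaining the norm $\lambda(g)$. For $Q\subseteq R$ put
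$$\mu(Q)=\sum_{(x,y)\in Q}u_x^2v_y^2,\qquad\Gamma(Q)=\sum_{(x,y)\in Q\text{ at distance }1}u_xv_y.$$
Thus $\mu(R)=1$ and $\Gamma(R)=\lambda(g)$. Say $f$ *separates* a rectangle $Q$ if $f(x)=1$ and $f(y)=0$ for all $(x,y)\in Q$. In this case
$$\Gamma(Q)\le\lambda(f)\sqrt{\mu(Q)}.\tag{2}$$
Let $R_i$ be the largest subrectangle of $R$ separated by $f_i$.

*Case 1: $\mu(R_i)\le4/7$ for all $i$.* We use the standard partition of $R$ along a formula [7]. A rectangle separated by $f\vee f'$ splits, by rows, into one separated by $f$ and one separated by $f'$. For $\wedge$ it splits by columns. Hence $R$ is partitioned into possibly empty rectangles $R_{i0},R_{i1}\subseteq R_i$, for $i\in[k]$. By (2) and induction,
$$\Gamma(R_{i0}\cup R_{i1})\le n_i^{7/9}\xi_i,\qquad\text{where }\xi_i^2=\min\{4/7,\ 2\mu(R_{i0})+2\mu(R_{i1})\}.$$
Now $\sum_i\xi_i^{9/2}\le2(4/7)^{5/4}<1$, so Hölder's inequality gives $\Gamma(R)\le n^{7/9}$.

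*Case 2: $\rho=\mu(R_i)>4/7$ for some $i$.* Let $g^0,g^1$ result from replacing the subterm $f_i$ by $0,1$. By monotonicity, $g^0\le g\le g^1$. The set $R\setminus R_i$ consists of two rectangles. The one with $f_i(x)=0$ is separated by $g^0$, and the one with $f_i(x)=f_i(y)=1$ by $g^1$. By (2), induction and Hölder's inequality,
$$\Gamma(R)\le n_i^{7/9}\sqrt\rho+(n-n_i)^{7/9}\sqrt{2-2\rho}\le n^{7/9}\bigl(\rho^{9/4}+(2-2\rho)^{9/4}\bigr)^{2/9}.$$
The expression in brackets is convex in $\rho$. It equals $1$ at $\rho=1$ and is less than $2/7+5/7$ at $\rho=4/7$, so it is at most $1$ in between. ∎

Note that this family cannot give a quadratic bound through parity. With $q=(1,0)$, write $\tilde a=a\oplus q$ for a bit $a$. Then $a\oplus b=\Diamond(\tilde a\wedge\neg\tilde b)$, so $(a\oplus b)\oplus\tilde c$ can be written with two copies each of $\tilde a,\tilde b,\tilde c$. Iterating gives terms over $\neg,\wedge,\Diamond$ of size $O(n^{\log_36})$ for the parity of $n$ bits.

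## 4 Optimality at Fixed Depth

The formulas $\eta_d$ become easy on $F_2$ once $\leftrightarrow$ is available. For the main result we use wider formulas. Put $\varphi_{0,k}=p_1\vee\dots\vee p_k$ and
$$\varphi_{d+1,k}=\bigvee_{h\in[k]}\ \bigwedge_{i\in[k]}\ \mathsf E\bigvee_{j\in[k]}\bigl(q_{hij}\wedge\varphi_{d,k}^{hij}\bigr),$$
where the $\varphi_{d,k}^{hij}$ are copies of $\varphi_{d,k}$ on disjoint variables and the $q_{hij}$ are fresh. The formula $\varphi_{d,k}$ has depth $d$.

**Theorem 3.** *Let $\mathcal L^+$ be an enrichment of $\mathcal L_{\mathsf{KA}}$, let $d\ge0$ and let $\varepsilon>0$. For all sufficiently large $k$, every formula of $\mathcal L^+$ equivalent to $\varphi_{d,k}$ on $F_2$ has size at least $(2^d-\varepsilon)|\varphi_{d,k}|$.*

We first show that a bounded number of terms cannot jointly determine one layer of $\varphi_{d,k}$ if each reads every input in only one region of its syntax tree (Lemma 4). We then find a large part of $\varphi_{d,k}$ on which a given small formula breaks into such regions (Lemma 6), and conclude by induction on the layers.

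### 4.1 One Layer

If four of the $q_{hij}$ are set to $(1,0),(0,1),(1,0),(0,1)$ and the others to $0$, then an $\mathsf E$-subformula tests four bits for membership in
$$Z=\{(a,b,a',b')\in\{0,1\}^4\mid a\vee a'=b\vee b'\}.$$
Note that $|Z|=10$. Call a term or context in these four variables *split* if some node has below it all occurrences of one of the pairs $(a,b)$, $(a',b')$ and none of the other.

**Lemma 2.** *Neither of the following sets of assignments can equal $Z$:*

1. *the assignments at which a given coordinate of a split term takes a given value;*
2. *the assignments at which a split context with no $\Diamond$ on its spine acts bijectively on each coordinate in a given subset of $\{0,1\}$.*

*Proof.* Call $D_0\times D_1\subseteq B$ a *box*. The preimage of a box under a variable-free context is a box or the complement of a box. Indeed, if there is no $\Diamond$ on the spine, the context acts coordinatewise. Otherwise its value depends only on the bit at the lowest such $\Diamond$, and this bit is $0$ exactly on a box.

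Suppose one of the sets equals $Z$. By symmetry, let the subterm $\theta$ at the splitting node contain $a,b$. Fixing $(a',b')$ to $(0,0)$, $(1,0)$ and $(0,1)$ gives three sections of $Z$:
$$\{a=b\},\qquad\{b=1\},\qquad\{a=1\}.$$

In case 1, each section is the preimage under $\theta$ of a box or the complement of a box. Hence $\theta(a,b)$ determines $a$ and $b$, so $\theta$ is a bijection onto $B$. The sections thus give three different partitions of $B$ into two pairs. But a two-element box, or its complement, is defined by fixing $z_0$ or fixing $z_1$. This allows only two partitions, a contradiction.

In case 2, suppose first that the hole lies in $\theta$. A composite of maps on $\{0,1\}$ is bijective iff each factor is. So our set is the product of a condition on $(a,b)$ and a condition on $(a',b')$, and cannot have these three sections.

Otherwise let $\theta'$ be the largest subterm containing $\theta$ but not the hole. For fixed $(a',b')$, the action of the context on coordinate $c$ depends only on $\theta'_c$. Bijectivity therefore says that the value of $\theta'$ lies in a certain box, and we conclude as in case 1. ∎

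Next we consider long compositions. Let $\Sigma$ be a finite alphabet. A *wire* $w$ of length $n$ assigns a map $w_i(y):\{0,1\}\to\{0,1\}$ to each position $i\in[n]$ and letter $y\in\Sigma$. Its *value* on a word $y_1\cdots y_n$ is the composite of the maps $w_i(y_i)$, in increasing or decreasing order as fixed by the wire.

A set of wires *recognises* $N\subseteq\Sigma$ at position $i$ if $N$ is exactly the set of letters on which all their $i$th maps are bijective.

**Lemma 3.** *Fix $s$, $\delta>0$ and $\emptyset\ne N\subseteq\Sigma$, and let $n$ be sufficiently large. Consider at most $s$ wires of length $n$, no subset of which recognises $N$ at any position. Then for all but a fraction $\delta$ of the words in $N^n$, some word outside $N^n$ gives every wire the same value.*

*Proof.* Choose $\ell$ with $s(1-1/|N|)^\ell\le\delta$. Call $i$ a *reset* of $w$ if $w_i(y)$ is constant for some $y\in N$. For each wire, mark its $\ell$ outermost resets, or all its resets if it has fewer. For all but a fraction $\delta$ of the words in $N^n$, every wire with $\ell$ marks has a constant map at one of them. Fix such a word $y_1\cdots y_n$.

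There are at most $s\ell$ marks, so for large $n$ there is an interval $I$ of $2^s+1$ unmarked positions. A wire with a reset in $I$ has $\ell$ marks further out than $I$. Its value is therefore unaffected by changing letters in $I$.

Let $W$ be the set of remaining wires. At each $i\in I$ their maps are bijective on all letters of $N$. Since $W$ does not recognise $N$, they are also all bijective on some letter $y_i'\notin N$. By the pigeonhole principle, two positions $i\in I$ give the same set $\{w\in W\mid w_i(y_i')\ne w_i(y_i)\}$. Replace $y_i$ by $y_i'$ at both. The bijections of $\{0,1\}$ form a group of order two, so no wire in $W$ changes its composite over $I$. ∎

**Definition 3.** Let $\tau_1,\dots,\tau_{n+1}$ be nodes of a term, each strictly below the previous one. The $i$th *segment* consists of the nodes below $\tau_i$ but not below $\tau_{i+1}$, and is viewed as a context with hole $\tau_{i+1}$. The nodes form a *plain string* if no segment has $\Diamond$ on its spine, and a *modal string* if every $\tau_i$ is a $\Diamond$-node.

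A sequence $Y_1,\dots,Y_n$ of sets of nodes is *strung* if, after possibly reversing it, each $Y_i$ lies in the $i$th segment of a single plain or modal string.

Subsequences of strung sequences are strung. If the variables of each segment make up one letter, then a plain string gives two wires, one per coordinate. A modal string gives one wire, since its segments receive and return bits.

Let $x$ consist of blocks $x_h$ for $h\in[m]$, each made of quadruples $x_{hi}$ of variables for $i\in[n]$. Define
$$G_{m,n}(x)=1\iff x_h\in Z^n\text{ for some }h.$$
Call a term in $x$ *orderly* if:

- the sets of occurrences of $x_1,\dots,x_m$ are strung (the *outer* string);
- for each $h$, the sets of occurrences of $x_{h1},\dots,x_{hn}$ are strung by nodes in the segment of $x_h$ (an *inner* string);
- the segment of each $x_{hi}$ contains a splitting node for $x_{hi}$.

**Lemma 4.** *For every $r\ge1$ there are $m,n$ such that any $r$ orderly terms all agree on some pair of inputs $x,x'$ with $G_{m,n}(x)=0$ and $G_{m,n}(x')=1$.*

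*Proof.* Put $\delta=1/(4r)$. Choose $n'\ge2$ so that $0.9^{n'-1}\le\delta$ and Lemma 3 holds for two wires of length $n'$, the set $Z$ and this $\delta$. Let $n=2n'$.

*Claim.* Let $w$ be a wire of the outer string of an orderly term, let $h$ be a position, and let $D$ be the set of values of $x_h$ for which $w_h(x_h)$ is constant. If $D\subseteq Z^n$, then $|D|\le\delta|Z|^n$.

Let $\tau$ be the hole of the outer segment of $x_h$. It lies in at most one segment of the inner string, so either the first or the last $n'$ inner segments avoid it. These segments form a context $C$ inside the outer segment. Number their quadruples $y_1,\dots,y_{n'}$ from the top, and fix the other quadruples of $x_h$. It suffices to show that the resulting section $D'\subseteq Z^{n'}$ of $D$ has density at most $\delta$ in $Z^{n'}$. There are three cases.

*(i) The inner string is plain.* Membership in $D'$ depends only on the values of the two wires of $C$. By Lemma 2(2), no subset of them recognises $Z$ at any position. A word sharing its wire values with a word outside $Z^{n'}$ cannot lie in $D'$, so Lemma 3 gives the bound.

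*(ii) The inner string is modal and $\tau$ is below the hole of $C$.* The outer string is then modal too. Let $w'$ be the wire of $C$. The map $w_h$ is a composite of fixed maps and the maps $w'_i(y_i)$, and it is constant iff one of these factors is. Given a word of $D'$, we could leave a constant factor untouched and change another letter to one outside $Z$, while remaining in $D'$. Hence $D'=\emptyset$.

*(iii) The inner string is modal and $\tau$ is not below the hole of $C$.* Then $\tau$ is not below the root of $C$ either. The subterm at this root has the bit value
$$\theta(y)=\bigl(w'_1(y_1)\circ\dots\circ w'_{n'}(y_{n'})\bigr)(b)$$
for a fixed bit $b$, and membership in $D'$ depends only on $\theta(y)$. We may assume $D'\ne\emptyset$, so that $D'$ is one of the two fibres of $\theta$.

In any word of $D'$, replacing the last letter by one outside $Z$ flips $\theta$. Thus $w'_i(y_i)$ is bijective for all $y\in D'$ and $i<n'$.

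Fix $y\in D'$ and $i<n'$, and suppose $w'_i$ is bijective on all letters of $Z$. If it takes both bijections on $Z$, we can flip $\theta$ once by changing $y_i$ and once more by moving $y_{n'}$ outside $Z$. This gives a word of $D'$ outside $Z^{n'}$, which is impossible. If it takes only one bijection on $Z$, then as the $i$th letter varies, $\theta$ keeps its value exactly on $Z$. This contradicts Lemma 2(1).

So at each $i<n'$ some letter of $Z$ gives a constant map, and no word of $D'$ uses that letter there. The density of $D'$ is at most $0.9^{n'-1}\le\delta$. This proves the claim.

Now take $r$ orderly terms. Their values are determined by the values of at most $2r$ outer wires, over the alphabet $\Sigma=(\{0,1\}^4)^n$. Put $N=\Sigma\setminus Z^n$. If some set of these wires recognised $N$ at some position, then $Z^n$ would be a union of at most $2r$ sets $D$ as in the claim. This is impossible, since $2r\delta<1$.

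For large $m$, Lemma 3 therefore gives $x\in N^m$ and $x'\notin N^m$ with the same wire values. These inputs are as required. ∎

### 4.2 Finding Orderly Terms

From now on, nodes of terms have at most $\kappa$ children, for a fixed $\kappa\ge2$. A non-empty connected set of nodes has a unique highest node, its *top*.

**Lemma 5.** *For every $n$ there is $M$ such that, in any term, every sequence of $M$ pairwise disjoint non-empty connected sets of nodes has a strung subsequence of length $n$.*

*Proof.* Here "many" means a number tending to infinity with $M$. By Dilworth's theorem, many of the tops are pairwise comparable or many are pairwise incomparable.

If they are comparable, take them in descending order as the $\tau_i$. The set with top $\tau_i$ has no node below $\tau_{i+1}$, since by connectedness it would then contain $\tau_{i+1}$.

If they are incomparable, walk down from the root, always moving to a child with the most of these tops below it, until one top remains. Each step keeps at least a fraction $1/\kappa$ of them. So at many steps a top is left behind, together with its whole set. Let the $\tau_i$ be the nodes at which these steps start.

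In both cases we obtain many consecutive segments, each containing one chosen set. If many consecutive segments have no $\Diamond$ on their spines, they give a plain string. Otherwise many segments have a $\Diamond$ on the spine. Choose such a node in every second one of these segments. The chosen nodes form a modal string, and each of its segments contains a whole set.

Finally, by the Erdős–Szekeres theorem, many of the selected sets appear in their original order or in its reverse. ∎

Regard $[k]^H$ as the set of *addresses* of a $k$-ary tree, whose *vertices* of level $i$ are the prefixes of length $i$. A *full $k'$-subtree* keeps the root and $k'$ children of each kept inner vertex. We use the following fact.

> $(*)$ A set of addresses containing no full $k'$-subtree has density less than $Hk'/k$ in $[k]^H$.

This follows by induction on $H$. Fewer than $k'$ children of the root have a full $k'$-subtree of the set beneath them, and the inductive bound applies to the others.

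**Lemma 6.** *Fix positive integers $\omega,m_1,\dots,m_H$, and let $k$ be sufficiently large. Let $T$ be the tree of a term in which each address in $[k]^{H+1}$ labels exactly $\omega$ leaves, numbered $1,\dots,\omega$. Then we can retain a set of addresses, along with their prefixes and the leaves they label, so that each retained vertex of level $i-1$ has $m_i$ retained children for $i\in[H]$. Moreover, each retained vertex $u$ of level at most $H$ can be given a partition $\pi_u$ of $[\omega]$ and connected sets of nodes $T(u,I)$ for $I\in\pi_u$, called pieces, such that:*

1. *the root vertex has the single piece $T$;*
2. *$T(u,I)$ contains every retained leaf whose address extends $u$ and whose number is in $I$;*
3. *the pieces of each level are pairwise disjoint;*
4. *for $u$ of level below $H$, its retained children $v_1,\dots,v_m$ have a common partition refining $\pi_u$. If $J$ is one of its classes and $J\subseteq I\in\pi_u$, then $T(v_1,J),\dots,T(v_m,J)$ lie in $T(u,I)$ and are strung by nodes of $T(u,I)$.*

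*Proof.* We proceed from the root downwards. Beneath each vertex still to be processed we keep a full subtree whose arity tends to infinity with $k$.

To process $u$, select $M$ of its children, where $M$ is large but independent of $k$. Consider two distinct selected children $v,v'$ and numbers $a,b\in[\omega]$. Let $L$ be the set of leaves numbered $a$ whose address is still kept and extends $v$. Define $L'$ likewise from $b$ and $v'$.

Take a lowest node of $T$ having at least half of $L$ or at least half of $L'$ below it, say half of $L$. It is not a leaf, as both sets are large. One of its children has below it at least a fraction $1/(2\kappa)$ of $L$, and less than half of $L'$. Keep the addresses under $v$ whose leaf in $L$ is below this child, and those under $v'$ whose leaf in $L'$ is not. By $(*)$, shrink both sets of addresses to large full subtrees. Repeat this for all choices of $v,v',a,b$, of which there are boundedly many.

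Let $Y(v,a)$ be the smallest connected set containing the surviving leaves numbered $a$ with address extending $v$. For $v\ne v'$, the sets $Y(v,a)$ and $Y(v',b)$ are now separated by an edge of $T$.

Join $a$ and $b$ when $Y(v,a)$ meets $Y(v,b)$. Let $\pi_v$ be the partition into connected components of this graph, and put $T(v,J)=\bigcup_{a\in J}Y(v,a)$. These sets are connected and pairwise disjoint. Since $T(u,I)$ is a connected subset of a tree, it includes $Y(v,a)$ whenever $a\in I$. So $\pi_v$ refines $\pi_u$, and the new pieces lie in the corresponding old ones. This also gives disjointness between pieces with different parent vertices. The pieces are not changed when further addresses are discarded later.

By the pigeonhole principle, many selected children have the same partition. Apply Lemma 5 once for each class to obtain $m+2$ children whose pieces are strung for every class, where $m$ is the required number of children. Discard the first and last child, and the first and last node of each string. Every remaining node of a string lies on a path between the two discarded pieces, and hence in the relevant $T(u,I)$. ∎

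### 4.3 Proof of Theorem 3

Call the variables $q_{hij}$, at all layers, *switches*, and call the others *main variables*. The main variables of $\varphi_{d,k}$ have addresses in $[k]^{3d+1}$. A vertex of level $3j$ corresponds to a copy of $\varphi_{d-j,k}$. For $k\ge2$ there are at most $2k^{3d}$ switches.

Suppose $\psi\in\mathcal L^+$ is equivalent to $\varphi_{d,k}$ on $F_2$ and $|\psi|<(2^d-\varepsilon)|\varphi_{d,k}|$. For large $k$ we have $|\psi|<(2^d-\varepsilon/2)k^{3d+1}$. Hence there is $\omega<2^d$ such that a fraction at least $\varepsilon/2^{2d+1}$ of the main variables occur exactly $\omega$ times in $\psi$. Here $\omega\ge1$, since $\varphi_{d,k}$ depends on every main variable. By $(*)$, these variables include a full subtree whose arity tends to infinity with $k$.

**Removing the extra modalities.** Exchanging the two states is an automorphism of $F_2$. So a monotone modality acts as $z\mapsto(f(z_0,z_1),f(z_1,z_0))$ for a monotone Boolean function $f$. It is therefore a constant, the identity, $\Diamond$, $\Box=\neg\Diamond\neg$, or the swap of coordinates.

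The swap commutes with $\Diamond$ and all connectives, and it fixes bits. Let $T$ be the tree of $\psi$ rewritten in this way, with the swaps deleted. However we fix the switches, $T$ becomes a term computing $\psi$ on bit values of the main variables: we simply swap each constant leaf once for every deleted swap above it. The branching of $T$ is bounded in terms of $\mathcal L^+$ alone.

**Restricting the formula.** For $j=0,\dots,d-1$ in turn, let $m_{3j+1},m_{3j+2}$ be the numbers $m,n$ given by Lemma 4 for
$$r_j=\omega\cdot4^{\omega m_1\cdots m_{3j}},$$
and let $m_{3j+3}=4$. Apply Lemma 6, with $H=3d$, to $T$ and the full subtree found above.

Now fix the switches and the discarded main variables. In each retained $\mathsf E$-subformula, set the switches of the four retained children to $(1,0),(0,1),(1,0),(0,1)$, in order, and its other switches to $0$. Make all other discarded disjuncts false and all discarded conjuncts true. This is possible because they use disjoint variables and each can be given either bit value. Give any remaining discarded variables the value $0$.

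For $j<d$, the subformula at a retained vertex of level $3j$ now computes $G_{m_{3j+1},m_{3j+2}}$ of the subformulas at its retained descendants of level $3j+3$.

An *input* of a piece is a node outside it whose parent is inside it. Call an input *live* if some retained leaf lies below it. The other inputs now have constant values. By parts 2 and 3 of Lemma 6, a whole piece of the same level lies below each live input. So a piece of level $3j$ has at most $\omega m_1\cdots m_{3j}$ live inputs.

The same two parts show that the retained leaves in $T(u,I)$ are exactly those listed in part 2. Thus, given bits for the retained variables under $u$, this piece computes a function from the values at its live inputs to the value at its top.

**The induction.** We prove the following for $j=d,d-1,\dots,0$.

> For every retained vertex $u$ of level $3j$, there are bit assignments $y_u^0,y_u^1$ to the retained variables under $u$ which give its subformula the values $0,1$ respectively, but under which each piece $T(u,I)$ with $|I|<2^{d-j}$ computes the same function.

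For $j=d$ there are no such pieces. The subformula is a disjunction, so the all-zero and all-one assignments suffice.

Let $j<d$. For each retained descendant $v$ of $u$ at level $3j+3$, introduce a bit $x_v$, and assign $y_v^{x_v}$ to the variables under $v$. The subformula at $u$ then has the value $G(x)$, where $G=G_{m_{3j+1},m_{3j+2}}$.

Fix $I\in\pi_u$ with $|I|<2^{d-j}$, and fix values in $B$ for the live inputs of $T(u,I)$. There are at most $r_j$ such choices. We show that for each of them the value at the top of the piece is given by an orderly term in $x$.

In the common partition of the children of $u$, designate a largest class contained in $I$. For each child, designate a largest class of its children's partition contained in the class already designated. Do this once more for each grandchild. Each $v$ now has one designated piece within $T(u,I)$.

Any other class $J\subseteq I$ of $\pi_v$ is contained in a class that was passed over at one of these three steps. Therefore
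$$|J|\le|I|/2<2^{d-j-1}.$$
By the inductive hypothesis, $T(v,J)$ computes the same function for both values of $x_v$. So we may replace its retained leaves by their constant values under $y_v^0$, without changing the value at the top of $T(u,I)$. Do this for all undesignated pieces, one at a time.

Each remaining variable leaf lies in the designated piece of some $v$, and its value is a unary Boolean function of $x_v$. Replace it by the corresponding unary connective applied to $x_v$. The result is an orderly term, by part 4 of Lemma 6 at three successive levels:

- the designated pieces of the children of $u$ give the outer string;
- those of the grandchildren give inner strings, whose nodes lie in the pieces of the children and hence in the outer segments;
- each string of four great-grandchildren has its middle node in the piece of their parent, and this node splits their quadruple.

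By Lemma 4, there are $x,x'$ on which all these terms agree, with $G(x)=0$ and $G(x')=1$. They define $y_u^0$ and $y_u^1$, completing the induction.

At $j=0$ the only piece is $T$ itself, and its class has size $\omega<2^d$. So $\psi$ takes the same value under two valuations on which $\varphi_{d,k}$ differs. This contradiction proves Theorem 3. ∎

Write $\Delta\varphi$ for "the source knows whether $\varphi$", a primitive operator with the meaning of $\mathsf K\varphi\vee\mathsf K\neg\varphi$. On $F_2$ it coincides with $\mathsf E$, and the formulas $\eta_d$ and $\varphi_{d,k}$ use no other modality. Since $d$ is arbitrary in Theorem 3, we obtain the following.

**Corollary 1.** *There is no equivalence-preserving translation of linear size from $\mathcal L$ into any enrichment of $\mathcal L_{\mathsf{KA}}$. This statement and Theorems 2 and 3 also hold with $\Delta$ in place of $\mathsf E$, over single-agent S5.*

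The monotonicity requirement in Definition 1 cannot be dropped, since $\mathsf E\varphi\equiv\mathsf A\Delta\varphi$ gives a translation with no growth at all.

## 5 Conclusion

We have shown that Singleton's translation has the best possible worst-case factor at every fixed depth, even for enriched target languages. At unbounded depth it can be replaced by a polynomial translation, but not by a linear one. The lower bounds use only $F_2$, so they also apply under weaker closure conditions on expertise sets and in the presence of further sources.

Two quantitative questions remain open. The optimal exponent for translation into $\mathcal L_{\mathsf{KA}}$ lies between $9/7$ and $\log_3 12$, and we have not determined it. Also, our proof of Theorem 3 needs $k$ to grow very quickly with $d$. For enriched languages it therefore gives a superlinear bound, but none of the form $n^{1+\varepsilon}$. It would be interesting to know whether such a bound holds when $\leftrightarrow$ is primitive.
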